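\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Sparse Histograms with Exactly Gaussian Rows\\ at No Extra Privacy Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private group-by query over an unknown domain must choose which rows to publish. Thresholding noisy counts biases the published values, while a separate selection step normally takes part of the privacy budget. We show that both costs can be avoided when each user has at most one record in each of at most $C_u$ groups. Whenever the Gaussian mechanism on the full table satisfies a given $(\epsilon,\delta)$ guarantee, an explicit sparse mechanism satisfies the same guarantee with the same noise, and its published rows are exactly Gaussian conditional on selection. For fixed $\epsilon>0$, $\delta\to0$ and $C_u/\ln^3(1/\delta)\to\infty$, with the whole budget spent on the noise, it publishes a group of size $n$ with probability $\tanh^2(n/2s)+o(1)$. Here $s$ is the Gaussian noise level for a histogram of counts alone. In this regime we determine the optimal release curve for every division of the budget, among mechanisms with exactly Gaussian rows whose selection depends only on the counts. Our mechanism attains it at all group sizes at once.
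\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose a platform wants to report how many users in each country viewed and shared each URL:
\begin{verbatim}
SELECT url, country, COUNT(*), SUM(shares)
FROM user_url_country_table GROUP BY url, country
\end{verbatim}
Adding Gaussian noise to every possible row would be private and easy to analyze statistically. We call this the \emph{dense} mechanism. It cannot be run, since the possible URLs cannot be listed.

The standard substitute is the Gaussian sparse histogram mechanism (GSHM), whose exact privacy parameters were found by Karrer, Kifer, Wilkins and Zhang \cite{karrer}. It suppresses groups with fewer than $\tau$ users, adds noise of standard deviation $\sigma$ to the other counts, and publishes the rows whose noisy count reaches $\tau^*$. They show that it can often use the same noise as the dense mechanism. Two costs remain. First, if a user can belong to $C_u$ groups, then $\tau^*$ must be about $\sigma\sqrt{2\ln(C_u/\delta)}$ or more, so many groups far above the noise level are lost. Second, the published noise is not Gaussian. It is truncated by the threshold, and a count near $\tau^*$ is biased upward by about $0.8\sigma$. This undercuts the reason given in \cite{karrer} for choosing Gaussian noise, namely its convenience for later statistical work (see also \cite{evansking}).

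One can remove the bias by selecting the groups first and then drawing fresh noise. Composition, however, charges for both steps, and if the noise is that of the dense mechanism then nothing is left for selection.

Our starting point is that \emph{an unpublished row does not spend its share of the Gaussian budget}. This saving can pay for the selection. To see heuristically how far it goes, let $1/s^2$ be the Fisher information that the privacy target allows per row, and suppose the noisy statistics use a fraction $\theta\le1$ of it. If a group of size $n$ is published with probability $p(n)$, the constraint is
\[
\frac{p'(n)^2}{p(n)(1-p(n))}+p(n)\frac{\theta}{s^2}\le\frac1{s^2}.
\]
At $\theta=1$ the fastest solution starting from $p(0)=0$ is $p(n)=\tanh^2(n/2s)$. In general it reaches probability $\beta$ at size $sI_\theta(\beta)$, where
\begin{equation}\label{eq:I}
I_\theta(\beta)=\int_0^\beta\frac{dp}{\sqrt{p(1-p)(1-\theta p)}},\qquad I_1(\beta)=2\artanh\sqrt\beta .
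\end{equation}
This calculation is not a privacy proof. Large groups already exhaust the budget, so no approximation error in $\delta$ can be tolerated.

This paper makes three contributions.
\begin{itemize}
\item We give a closed-form selection rule that costs \emph{exactly nothing} at the chosen $(\epsilon,\delta)$, for every $C_u$, every suppression level $\tau$ and any number of columns (Theorem~\ref{th:privacy}). Conditional on the selected set, the rows have the same distribution as under the dense mechanism.
\item For fixed $\epsilon>0$, $\delta\to0$, $C_u/\ln^3(1/\delta)\to\infty$ and $\tau=o(s)$, the rule reaches probability $\beta$ at size $(1+o(1))sI_\theta(\beta)$. For counts and sums, no mechanism with exactly Gaussian rows and count-based selection does better at any fixed $\beta$, even if it correlates its decisions (Theorem~\ref{th:lower} and Corollary~\ref{cor:main}). At $\theta=1$ the median threshold is about $1.763\,s$, against at least $(1-o(1))s\sqrt{2\ln(C_u/\delta)}$ for the GSHM.
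\item With the parameters of the case study in \cite{karrer}, the median threshold falls from $13{,}948$ to below $4{,}820$, with the same noise and the same privacy parameters.
\end{itemize}
The threshold gain needs large $C_u$. For small $C_u$ our rule is still free and free of selection bias, but its threshold can exceed that of the GSHM.

Section~\ref{sec:background} recalls the Gaussian privacy curve and Section~\ref{sec:mech} defines the mechanism, with notation collected in Table~\ref{tab:notation}. Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:privacy} and~\ref{sec:threshold} analyze privacy and thresholds, Section~\ref{sec:case} treats the case study, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\begin{table}[t]\centering
\begin{tabular}{|c||c||l|}\hline
Query & $C_u$ & Bound on the number of groups per user\\
& $\tau$ & Groups smaller than $\tau$ are always suppressed\\
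& $\nu$ & Sensitivity of one row, in units of its noise\\\hline
Budget & $\mu$ & Gaussian parameter matching $(\epsilon,\delta)$\\
& $s$ & $\sqrt{C_u}/\mu$, the noise level for counts alone\\
& $\theta$ & $\nu^2s^2$, the fraction of the budget used by dense noise\\\hline
Selection & $p(n)$ & Probability of publishing a group of size $n$\\
& $T(\beta)$ & Size that ensures publication with probability $\beta$\\
& $\lambda,\alpha,\kappa,\omega,\tilde s,p_0$ & Constants of the selection rule\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Background}\label{sec:background}
Two datasets are \emph{neighbors} if they differ by the presence of one user. For distributions $P,Q$ and real $x$, write $H_x(P\|Q)=\sup_S\,[P(S)-e^xQ(S)]$.

\begin{definition}[\cite{dmns,dkmmn}]
A mechanism $M$ is $(\epsilon,\delta)$-DP if $H_\epsilon(M(X)\|M(X'))\le\delta$ for all ordered pairs of neighbors $X,X'$.
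\end{definition}

For $b\ge0$ and real $x$, define
\[
g(b,x)=\E\,(1-e^{x-\ell})_+,\qquad \ell\sim\N(b/2,b).
\]

\begin{theorem}[Gaussian privacy curve \cite{ballewang,karrer}]\label{th:gauss}
If $P,Q$ are Gaussians with a common covariance and squared Mahalanobis distance $b$, then $H_x(P\|Q)=g(b,x)$ for every real $x$. For $b>0$,
\[
g(b,x)=\Phi\Big(\frac{\sqrt b}2-\frac x{\sqrt b}\Big)-e^x\,\Phi\Big(-\frac{\sqrt b}2-\frac x{\sqrt b}\Big),
\]
with $\partial_bg>0$ and $\partial_xg=-e^x\Phi(-\sqrt b/2-x/\sqrt b)$.
\end{theorem}

As in \cite{karrer}, we need this formula at negative $x$ too. Given $\epsilon\ge0$ and $\delta\in(0,1)$, let $\mu>0$ be the unique solution of $g(\mu^2,\epsilon)=\delta$.

\section{The mechanism}\label{sec:mech}
Records are partitioned into groups. Each user has at most one record per group and belongs to at most $C_u$ groups. Group $i$ has a size $n_i(X)$ and a vector of statistics $f_i(X)$ that depends only on its records. The size may or may not be one of the statistics. A published vector receives noise $\N(0,\Sigma)$, and we assume that adding one record changes $f_i$ by at most $\nu$ in the norm $\|y\|_\Sigma=(y^T\Sigma^{-1}y)^{1/2}$. In the notation of \cite{karrer}, $\nu^2=\sigma^{-2}+\mu_o^2$. The case $\nu=0$ covers publishing only the names of the groups.

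We say that the \emph{sensitivity is attained} if there are infinitely many groups, and there is a vector $f^1$ with $\|f^1\|_\Sigma=\nu$ such that every group has a possible record, $n$ copies of which give the statistic $nf^1$. Counts and bounded sums have this property. It is used only for lower bounds.

Put
\[
s=\sqrt{C_u}/\mu,\qquad\theta=\nu^2s^2 .
\]
By Theorem~\ref{th:gauss}, the dense mechanism is $(\epsilon,\delta)$-DP if $\theta\le1$, and only then if the sensitivity is attained. We assume $\theta\le1$ throughout.

\begin{algorithm}[h]
\caption{Sparse histogram with Gaussian rows}\label{algo}
\KwIn{Dataset $X$, covariance $\Sigma$, release rule $p$ with $p(0)=0$}
\For{each nonempty group $i$, independently}{
Toss a coin that shows heads with probability $p(n_i(X))$\;
\If{heads}{publish $i$ together with $f_i(X)+\N(0,\Sigma)$\;}}
\end{algorithm}

Algorithm~\ref{algo} never looks at the noise when selecting. Hence, conditional on the published set, its rows are independent with laws $\N(f_i(X),\Sigma)$. We call this property having \emph{Gaussian rows}. In particular, ordinary confidence intervals for published rows have exact conditional coverage.

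It remains to specify $p$. Let
\[
\lambda=e^\epsilon\,\Phi(-\mu/2-\epsilon/\mu)/\delta,\qquad\alpha=1+\lambda,
\]
and let $\kappa>0$ satisfy
\begin{equation}\label{eq:majorant}
g(b,x)\le\delta\exp\big(-\lambda(x-\epsilon)-\kappa(\mu^2-b)\big)\qquad\text{for all }0\le b\le\mu^2,\ x\in\mathbb R.
\end{equation}
Lemma~\ref{lem:majorant} shows that such a $\kappa$ always exists and gives an explicit value, which we use whenever it is positive. Define
\[
\omega=1-e^{-\kappa/s^2},\qquad
\tilde s=\sqrt{\frac{\alpha\lambda}{2\omega}},\qquad
p_0=\min\Big\{\frac{\delta(1-e^{-\kappa\mu^2})}{C_u},\ 1-e^{-\kappa/(\lambda s^2)}\Big\}.
\]
For an integer $\tau\ge1$, the rule is $p(n)=0$ for $n<\tau$, $p(\tau)=p_0$, and for $n\ge\tau$,
\begin{equation}\label{eq:rule}
\logit p(n+1)=\logit p(n)+\left(\frac\alpha2+\tilde s\sqrt{\frac{p(n)(1-p(n))}{1-\theta p(n)}}\right)^{-1},
\end{equation}
where $\logit p=\ln(p/(1-p))$. The increments are bounded below, so $p(n)$ increases to $1$.

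\section{Related work}\label{sec:related}
Thresholded noisy histograms go back to Korolova et al.\ \cite{korolova}, and Wilson et al.\ \cite{wilson} brought them to SQL. The analysis of the GSHM in \cite{karrer} implies that
\begin{equation}\label{eq:gshm}
\tau^*-\tau\ge\sigma\,\Phi^{-1}\big((1-\delta)^{1/C_u}\big).
\end{equation}
That analysis also exploits the fact that a group at the suppression boundary does not incur the Gaussian cost. We apply the same saving to groups of every size. Lebeda and Retschmeier \cite{lebeda} use correlated noise to lower the threshold by up to a factor of two when the number of nonzero or reported entries is bounded. Thresholding the bounded noise of Dagan and Kur \cite{dagankur} gives a threshold of order $s$ in a wide parameter range. The published noise is not Gaussian in either case.

Publishing a group with a size-dependent probability is an existing idea. Desfontaines et al.\ \cite{dvgm} found the optimal rule for $C_u=1$, and Cohen et al.\ \cite{cohen} combined such rules with sanitized frequencies. The closest work is by Harrison and Manurangsi \cite{hm}. They derive an optimal rule under approximate R\'enyi privacy for $C_u=1$ by a two-sided recursion, extend it to weighted contributions, and show for a range of parameters that no mechanism is optimal on all datasets when $C_u=2$. Their rules publish no statistics, and they find numerically that obtaining counts through additive noise carries a cost. Our step condition (Lemma~\ref{lem:step}) is their type of two-sided R\'enyi condition with a discount for unpublished rows. Adaptive weighting methods \cite{gopi,chen} use more of the dataset than its counts, and lie outside our lower bound.

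Charging only for certain outcomes is the theme of target charging \cite{cohenlyu}. The role of Fisher information under many compositions is known from \cite{drs,schrodinger}. Bounding $(1-e^{x})_+$ by an exponential is the usual route from R\'enyi to approximate privacy \cite{cks}, and it overestimates the Gaussian $\delta$. Inequality~\eqref{eq:majorant} instead bounds the two-variable function $g$ by an exponential that \emph{touches} it at $(\mu^2,\epsilon)$. This is what makes our accounting exact. To our knowledge, neither the zero-cost guarantee nor the optimal curve for Gaussian rows has appeared before.

\section{Privacy analysis}\label{sec:privacy}
Given the selected set, the remaining privacy loss is Gaussian, with a variance that depends on how many of the user's groups were selected. We therefore need to control $g$ in both arguments.

\begin{lemma}[Touching majorant]\label{lem:majorant}
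For every $\epsilon\ge0$ and $\delta\in(0,1)$, some $\kappa>0$ satisfies \eqref{eq:majorant}. Moreover, \eqref{eq:majorant} holds with
\begin{equation}\label{eq:kappa}
\kappa=\frac{\alpha\lambda}2-\frac{\ln\Gamma}{(1-\Gamma^{-2})\mu^2},\qquad\text{where }\
\Gamma=\frac{\lambda^\lambda}{\alpha^\alpha}\cdot\frac{e^{\alpha\lambda\mu^2/2-\lambda\epsilon}}{\delta}>1 .
\end{equation}
\end{lemma}

Because the majorant is an exponential, its expectation factors over groups. For $r,r'\in[0,1)$ let
\[
\psi(r,r')=\big(1-(1-\theta)\omega\big)\,r^\alpha r'^{-\lambda}+(1-\omega)\,(1-r)^\alpha(1-r')^{-\lambda},
\]
where the first term is read as $0$ if $rr'=0$.

\begin{lemma}[Factorization]\label{lem:factor}
Let $X,X'$ be neighbors, in either order, that differ on the set $A$ of groups. Let $r_i,r_i'<1$ be the probabilities of publishing group $i$ under $X$ and $X'$. Then Algorithm~\ref{algo} satisfies
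\[
H_\epsilon(M(X)\|M(X'))\le\sum_{i\in A:\,r_i'=0}r_i+\delta\prod_{i\in A}\psi(r_i,r_i').
\]
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
Under rule \eqref{eq:rule}, $\psi(p(n+1),p(n))\le1$ and $\psi(p(n),p(n+1))\le1$ for all $n\ge\tau$.
\end{lemma}

The only groups left to handle are those that cross the suppression level. The choice of $p_0$ lets their Gaussian saving pay for their chance of infinite privacy loss.

\begin{theorem}[Selection is free]\label{th:privacy}
Let $\epsilon\ge0$, $\delta\in(0,1)$, $C_u\ge1$, $\tau\ge1$ and $\theta\le1$. Algorithm~\ref{algo} with rule \eqref{eq:rule} is $(\epsilon,\delta)$-DP. If $\theta=1$ and the sensitivity is attained, then its smallest valid $\delta$ at this $\epsilon$ equals that of the dense mechanism.
\end{theorem}

The rule is calibrated to one pair $(\epsilon,\delta)$. We do not claim that the two privacy curves agree at other values of $\epsilon$.

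\section{Threshold analysis}\label{sec:threshold}
For any mechanism and $\beta\in(0,1)$, let $T(\beta)$ be the least integer $T$ such that, on every dataset, each group of size at least $T$ is published with probability at least $\beta$.

\begin{theorem}\label{th:upper}
Under the assumptions of Theorem~\ref{th:privacy}, for all $\beta\in(p_0,1)$,
\[
T(\beta)\le\tau+1+\tilde s\,I_\theta(\beta)+\frac{2\alpha+1}4\,\ln\frac{\beta}{(1-\beta)p_0}.
\]
\end{theorem}

\begin{lemma}\label{lem:asymp}
Fix $\epsilon>0$, let $\delta\to0$, and write $L=\ln(1/\delta)$. Then $(\epsilon/\mu)^2\sim2L$, $\lambda\sim2L/\epsilon$, and the value \eqref{eq:kappa} satisfies $\kappa\sim\alpha\lambda/2$. If also $C_u/L^3\to\infty$, then $\tilde s\sim s$ and $\alpha\ln(1/p_0)=o(s)$.
\end{lemma}

For the converse, call a mechanism \emph{count-based} if it publishes only nonempty groups and the distribution of the published set depends on the dataset only through the vector of group sizes. The decision about one group may depend on all the sizes and may be correlated with the other decisions.

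\begin{theorem}[Lower bound]\label{th:lower}
Fix $\epsilon>0$, $\theta\in[0,1]$ and $\beta\in(0,1)$. Let $\delta\to0$ and $C_u/\ln(1/\delta)\to\infty$, and suppose the sensitivity is attained. Every $(\epsilon,\delta)$-DP count-based mechanism with Gaussian rows has
\[
T(\beta)\ge(1-o(1))\,s\,I_\theta(\beta).
\]
\end{theorem}

Combining the last three statements gives the optimal curve.

\begin{corollary}\label{cor:main}
Fix $\epsilon>0$ and $\theta\in[0,1]$. Let $\delta\to0$, $C_u/\ln^3(1/\delta)\to\infty$ and $\tau=o(s)$, and suppose the sensitivity is attained. For each fixed $\beta\in(0,1)$, the least $T(\beta)$ among $(\epsilon,\delta)$-DP count-based mechanisms with Gaussian rows is $(1+o(1))\,sI_\theta(\beta)$. The single rule \eqref{eq:rule} attains it for every such $\beta$. At $\theta=1$ this rule satisfies $p(n)=\tanh^2(n/2s)+o(1)$, uniformly in $n$.
\end{corollary}

Two comparisons follow in this regime. Any count-based mechanism, whatever noise it uses, can be post-processed to publish names only. The case $\theta=0$ therefore bounds its median threshold $T(1/2)$ from below by $(\pi/2-o(1))s$. Our median at $\theta=1$ is $2\artanh(2^{-1/2})\,s\approx1.763\,s$ to leading order. So publishing statistics at the full accuracy of the dense mechanism raises the best median threshold by only about $12\%$.

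Next, our rule depends on the columns only through $\theta$. If $m$ columns share the budget equally, the count column has $\sigma=\sqrt m\,s$. By \eqref{eq:gshm}, the median threshold of the GSHM is then at least $(1-o(1))s\sqrt{2m\ln(C_u/\delta)}$, while ours does not grow with $m$.

\section{Case study on URL dataset}\label{sec:case}
We use the parameters that \cite{karrer} takes from the Facebook URL Shares dataset: $C_u=51{,}914$, $\sigma=2228$, $\epsilon=0.349$, $\tau=1$, and a single count column. Let $\delta\approx1.00\times10^{-5}$ be the exact value for the dense mechanism, so that $s=2228$ and $\theta=1$. The formulas above give
\[
\lambda\approx37.63,\quad\Gamma\approx3.81,\quad\kappa\mu^2\approx6.16,\quad\tilde s\approx2474,\quad p_0\approx1.93\times10^{-10}.
\]
All figures for our mechanism are evaluations of Theorem~\ref{th:upper}, rounded up. They use no asymptotic approximation and no data.

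\subsection{Scenario 1: The noise of the dense mechanism}
For the GSHM we use $\tau^*=13{,}948$ from \cite{karrer}, so that $T(\beta)\approx\tau^*+\sigma\Phi^{-1}(\beta)$.
\begin{center}
\begin{tabular}{lrrrrr}\toprule
Release probability $\beta$ & $0.1$ & $0.5$ & $0.9$ & $0.99$ & $0.999$\\\midrule
GSHM, approximately & 11,090 & 13,950 & 16,800 & 19,130 & 20,830\\
Algorithm~\ref{algo}, at most & 2,030 & 4,820 & 9,500 & 15,400 & 21,200\\\bottomrule
\end{tabular}
\end{center}
A group of $9{,}500$ users is published with probability at least $0.9$, with no bias. The GSHM publishes it with probability about $0.02$, and then overstates its size by more than $4{,}400$. If three columns share the same budget equally, our row of the table is unchanged, while \eqref{eq:gshm} forces $\tau^*>24{,}000$.

\subsection{Scenario 2: One percent more noise}
The last column shows a limitation of $\theta=1$. The probability of missing a large group decays only exponentially, so the GSHM does better for $\beta$ very close to $1$. A little slack helps greatly here, because $I_\theta(1)$ is finite for $\theta<1$. Raising $\sigma$ by $1\%$ gives $\theta\approx0.980$ and $I_\theta(1)<6.73$. The bounds in the table remain valid, since $I_\theta\le I_1$. In addition, $T(1-10^{-6})\le17{,}400$, whereas the GSHM of Scenario 1 needs about $24{,}500$.

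\section{Conclusion}\label{sec:conclusion}
With bounded contributions, a Gaussian group-by release need not give up any budget, or the Gaussian law of its published rows, in order to be sparse. For large $C_u$ and small $\delta$, the best count-based release curve with these properties is given by the integral \eqref{eq:I}, and a one-line recursion attains it.

Sums over many rows still omit the unpublished groups, so our unbiasedness guarantee applies row by row. We have not determined the optimal rule for small $C_u$, or the optimal constant at a fixed $\delta$. We also leave aside mechanisms whose selection uses which groups share a user.

\begin{thebibliography}{99}\small
\bibitem{schrodinger} W. Alghamdi, S. Asoodeh, F. Calmon, O. Kosut, L. Sankar, and F. Wei. Schr\"odinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. ISIT, 2023.
\bibitem{ballewang} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.
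\bibitem{cks} C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.
\bibitem{chen} J. Chen, V. Cohen-Addad, A. Epasto, and M. Zadimoghaddam. Scalable private partition selection via adaptive weighting. ICML, 2025.
\bibitem{cohen} E. Cohen, O. Geri, T. Sarl\'os, and U. Stemmer. Differentially private weighted sampling. AISTATS, 2021.
\bibitem{cohenlyu} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
\bibitem{dagankur} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
\bibitem{dz} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{dvgm} D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. PoPETs, 2022.
\bibitem{df} P. Diaconis and D. Freedman. Finite exchangeable sequences. Annals of Probability, 1980.
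\bibitem{drs} J. Dong, A. Roth, and W. Su. Gaussian differential privacy. JRSS B, 2022.
\bibitem{dkmmn} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{evansking} G. Evans and G. King. Statistically valid inferences from differentially private data releases, with application to the Facebook URLs dataset. Political Analysis, 2023.
\bibitem{gopi} S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. ICML, 2020.
\bibitem{hm} C. Harrison and P. Manurangsi. Optimal partition selection with R\'enyi differential privacy. arXiv:2603.09167, 2026.
\bibitem{karrer} B. Karrer, D. Kifer, A. Wilkins, and D. Zhang. Exact privacy analysis of the Gaussian sparse histogram mechanism. arXiv:2202.01100, 2022.
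\bibitem{korolova} A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. WWW, 2009.
\bibitem{lebeda} C. Lebeda and L. Retschmeier. The correlated Gaussian sparse histogram mechanism. FORC, 2025.
\bibitem{wilson} R. Wilson, C. Zhang, W. Lam, D. Desfontaines, D. Simmons-Marengo, and B. Gipson. Differentially private SQL with bounded user contribution. PoPETs, 2020.
\end{thebibliography}

\section{Appendix}
Throughout, $G$ is a standard normal variable, with density $\phi$.

\subsection{Lemma~\ref{lem:majorant}: The touching majorant}
The function $g(\mu^2,\cdot)$ is a convolution of two log-concave functions, so it is log-concave. By Theorem~\ref{th:gauss} its logarithmic derivative at $\epsilon$ is $-\lambda$. Hence
\begin{equation}\label{eq:tangent}
g(\mu^2,x)\le\delta e^{-\lambda(x-\epsilon)},\quad\text{with equality at }x=\epsilon .
\end{equation}

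\paragraph{Existence.} Since $e^{\lambda x}g(\mu^2,x)\to0$ as $|x|\to\infty$, there is an $x_0$ such that \eqref{eq:tangent} holds with an extra factor $1/2$ for $|x|>x_0$. As $g$ increases in $b$, \eqref{eq:majorant} holds for those $x$ whenever $\kappa\mu^2\le\ln2$. On the compact set $[\mu^2/2,\mu^2]\times[-x_0,x_0]$ we have $\partial_b\ln g\ge c$ for some $c>0$. It follows that $g(b,x)\le g(\mu^2,x)e^{-c(\mu^2-b)/2}$ for all $b\in[0,\mu^2]$ and $|x|\le x_0$. So $\kappa=\min\{c/2,(\ln2)/\mu^2\}$ works.

\paragraph{The explicit value.} Let $w(y)=e^{-\lambda y}(1-e^{-y})_+$ and $K(b)=\sup_y\E\,w(y+\sqrt b\,G)$. For $\ell\sim\N(b/2,b)$ we have $e^{\lambda x}g(b,x)=\E[e^{\lambda\ell}w(\ell-x)]$ and $\E e^{\lambda\ell}=e^{\alpha\lambda b/2}$. Exponential tilting only shifts the mean of a Gaussian, so
\begin{equation}\label{eq:K}
\sup_xe^{\lambda x}g(b,x)=e^{\alpha\lambda b/2}K(b).
\end{equation}
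By \eqref{eq:tangent}, $K(\mu^2)=\delta e^{\lambda\epsilon-\alpha\lambda\mu^2/2}$. Also $K(b)<K(0)=\max w=\lambda^\lambda/\alpha^\alpha$ for $b>0$. Thus $\Gamma=K(0)/K(\mu^2)>1$. Next,
\[
\sqrt b\,K(b)=\sup_y\frac1{\sqrt{2\pi}}\int w(t)\,e^{-(t-y)^2/2b}\,dt
\]
is nondecreasing in $b$. With $u=b/\mu^2\in[0,1]$, these facts give
\[
\ln\frac{K(b)}{K(\mu^2)}\le\min\Big\{\ln\Gamma,\,-\frac12\ln u\Big\}\le\frac{(1-u)\ln\Gamma}{1-\Gamma^{-2}} .
\]
For $u\le\Gamma^{-2}$ the last inequality is immediate. For $u\ge\Gamma^{-2}$ it says that the convex function $-\frac12\ln u$ lies below its chord on $[\Gamma^{-2},1]$. Substituting into \eqref{eq:K} yields \eqref{eq:majorant} with the value \eqref{eq:kappa}. \qed

\subsection{Lemma~\ref{lem:factor}: Factorization}
Groups outside $A$ are independent of those in $A$ and have the same law under both inputs, so we discard them. For $R\subseteq A$, let $P(R)$ and $Q(R)$ be the probabilities that the published subset is $R$ under $X$ and $X'$. Given $R$, the two outputs are Gaussians at squared Mahalanobis distance at most $|R|\theta/s^2\le\mu^2$. By Theorem~\ref{th:gauss},
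\[
H_\epsilon\le\sum_{R:\,Q(R)=0}P(R)+\sum_{R:\,P(R)Q(R)>0}P(R)\,g\Big(\frac{|R|\theta}{s^2},\ \epsilon-\ln\frac{P(R)}{Q(R)}\Big).
\]
The first sum is at most $\sum_{i:\,r'_i=0}r_i$. Since $\mu^2=C_u/s^2$ and $|A|\le C_u$, inequality \eqref{eq:majorant} bounds the second by
\[
\delta\sum_{R:\,P(R)Q(R)>0}P(R)^\alpha Q(R)^{-\lambda}\,(1-\omega)^{(1-\theta)|R|}\,(1-\omega)^{|A|-|R|}.
\]
Now use $(1-\omega)^{1-\theta}\le1-(1-\theta)\omega$. The sum ranges over all subsets of $\{i:r_ir_i'>0\}$, and $P,Q$ are product measures, so the resulting expression is $\delta\prod_i\psi(r_i,r_i')$. \qed

\subsection{Lemma~\ref{lem:step}: One step}
Write $p=p(n)$ and let $a$ be the increment in \eqref{eq:rule}. Let $\Lambda(t)=\ln(1-p+pe^t)$ and $q_t=\Lambda'(t)$. Then $\logit q_t=\logit p+t$, so $q_0=p$ and $q_a=p(n+1)$. Define
\[
u(t)=1-\theta q_t,\qquad h(t)=\frac{q_t(1-q_t)}{u(t)}=\frac{\Lambda''(t)}{u(t)}.
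\]
We have $-(\ln u)'=\theta q_t(1-q_t)/(1-\theta q_t)\in[0,q_t]$ and $(\ln h)'=1-2q_t-(\ln u)'$. Therefore
\begin{equation}\label{eq:logder}
-1\le(\ln u)'\le0,\qquad|(\ln h)'|\le1 .
\end{equation}
Direct substitution gives
\[
\psi(q_a,p)=e^{\Lambda(\alpha a)-\alpha\Lambda(a)}\big(1-\omega u(\alpha a)\big),\qquad
\psi(p,q_a)=e^{\Lambda(-\lambda a)+\lambda\Lambda(a)}\big(1-\omega u(-\lambda a)\big).
\]
Since $\Lambda(0)=0$, the two exponents are $\alpha\lambda a^2$ times the second divided differences of $\Lambda$ at the nodes $(0,a,\alpha a)$ and $(-\lambda a,0,a)$. They therefore equal $\frac12\alpha\lambda a^2\Lambda''(t_j)=\omega\tilde s^2a^2\Lambda''(t_j)$, for some $t_1\in[0,\alpha a]$ and $t_2\in[-\lambda a,a]$ respectively. By \eqref{eq:logder},
\[
\frac{\Lambda''(t_1)}{u(\alpha a)}=h(t_1)\frac{u(t_1)}{u(\alpha a)}\le h(0)e^{t_1}e^{\alpha a-t_1}=h(0)e^{\alpha a},
\qquad
\frac{\Lambda''(t_2)}{u(-\lambda a)}\le h(t_2)\le h(0)e^{\alpha a}.
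\]
The definition of $a$ says that $\tilde sa\sqrt{h(0)}=1-\alpha a/2\le e^{-\alpha a/2}$, so $\tilde s^2a^2h(0)e^{\alpha a}\le1$. The exponents are thus at most $\omega u(\alpha a)$ and $\omega u(-\lambda a)$ respectively. Both claims follow from $e^y(1-y)\le1$. \qed

\subsection{Theorem~\ref{th:privacy}}
Apply Lemma~\ref{lem:factor}. Each $i\in A$ has one of four types.
\begin{itemize}
\item If both sizes are below $\tau$, then $\psi=1-\omega\le1$.
\item If both sizes are at least $\tau$, then $\psi\le1$ by Lemma~\ref{lem:step}.
\item If $(r_i,r_i')=(0,p_0)$, then $\psi=e^{-\kappa/s^2}(1-p_0)^{-\lambda}\le1$ by the choice of $p_0$.
\item If $(r_i,r_i')=(p_0,0)$, then $\psi\le e^{-\kappa/s^2}$, and the group adds $p_0$ to the first sum.
\end{itemize}
If $j\le C_u$ groups have the last type, then $H_\epsilon\le jp_0+\delta e^{-j\kappa/s^2}$. This bound is convex in $j$. It equals $\delta$ at $j=0$, and at $j=C_u$ it equals $C_up_0+\delta e^{-\kappa\mu^2}\le\delta$. This proves privacy.

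For exactness, let the user join $C_u$ groups of size $n$, using the records that attain the sensitivity. As $n\to\infty$ we have $p(n)\to1$. When $\theta=1$, the two outputs then approach, in total variation, Gaussians at squared distance $C_u\nu^2=\mu^2$. Hence $H_\epsilon\to g(\mu^2,\epsilon)=\delta$. \qed

\subsection{Theorem~\ref{th:upper}}
In the coordinate $z=\logit p$, write the rule as $z_{j+1}=z_j+a_j$ with $z_0=\logit p_0$ and $a_j=1/D(z_j)$, where
\[
D=\frac\alpha2+\tilde s\sqrt{\frac{p(1-p)}{1-\theta p}}.
\]
By \eqref{eq:logder}, $|(\ln D)'|\le1/2$. Consequently
\[
\int_{z_j}^{z_{j+1}}\Big(D+\frac14\Big)dz\ge D(z_j)\int_0^{a_j}\Big(1-\frac t2\Big)dt+\frac{a_j}4=1 .
\]
Let $J$ be the first index with $z_J\ge\logit\beta$, so that $T(\beta)\le\tau+J$. Summing over $j\le J-2$ and using $dz=dp/(p(1-p))$ gives
\[
J-1\le\int_{z_0}^{\logit\beta}\Big(D+\frac14\Big)dz\le\tilde sI_\theta(\beta)+\frac{2\alpha+1}4(\logit\beta-z_0).
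\]
Finally, $z_0\ge\ln p_0$. \qed

\subsection{Lemma~\ref{lem:asymp}}
As $\delta\to0$ we have $\mu\to0$ and $z:=\epsilon/\mu\to\infty$. The Mills ratio $\varrho(y)=\Phi(-y)/\phi(y)$ satisfies $\varrho(y)\sim1/y$ and $\varrho'(y)\sim-1/y^2$. Since $e^\epsilon\phi(z+\mu/2)=\phi(z-\mu/2)$,
\[
\delta=\phi(z-\mu/2)\,[\varrho(z-\mu/2)-\varrho(z+\mu/2)]\sim\phi(z-\mu/2)\frac\mu{z^2},\qquad
\lambda=\frac{\phi(z-\mu/2)\varrho(z+\mu/2)}\delta\sim\frac z\mu .
\]
Thus $L\sim z^2/2$, $\lambda\epsilon\sim z^2$ and $\alpha\lambda\mu^2\sim z^2$. It follows that
\[
0<\ln\Gamma\le\alpha\lambda\mu^2/2-\lambda\epsilon+L=o(z^2).
\]
Together with $(\ln\Gamma)/(1-\Gamma^{-2})\le\ln\Gamma+1/2$, this gives $\kappa\sim\alpha\lambda/2$.

Now let $C_u/L^3\to\infty$. Then $\kappa/s^2\sim L/C_u\to0$, so $\omega\sim\kappa/s^2$ and $\tilde s\sim s$. Also $\kappa\mu^2\to\infty$ and $\kappa/(\lambda s^2)\sim\epsilon/(2C_u)$, so $p_0\sim\delta/C_u$. Since $s\sim\sqrt{2C_uL}/\epsilon$,
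\[
\frac{\alpha\ln(1/p_0)}s=O\Big(\frac{\sqrt L\,(L+\ln C_u)}{\sqrt{C_u}}\Big)\to0 .\qquad\qed
\]

\subsection{Theorem~\ref{th:lower}}
Write $k=C_u$. Suppose that, along some sequence of parameters, $T:=T(\beta)\le xs$ for a constant $x<I_\theta(\beta)$. Choose $\beta'<\beta$ with $I_\theta(\beta')>x$. Then choose $\eta>0$ so small that $2\eta<\beta'<1-2\eta$ and
\begin{equation}\label{eq:eta}
I_\theta(2\eta)+(1+\eta)(x+\eta)<I_\theta(\beta').
\end{equation}
Let $w=\lceil\eta s\rceil$ and $N=T+w$. We use only the records that attain the sensitivity.

\paragraph{Step 1: Reduction to a random release curve.}
In this step all parameters are held fixed. Restrict the mechanism to datasets supported on $d$ groups, and conjugate it by a uniformly random permutation of these groups. This preserves privacy, Gaussian rows, count-based selection and the threshold guarantee.

Draw the sizes $n_1,\dots,n_d$ independently and uniformly from $\{0,\dots,N\}$, and let $y_i$ indicate that group $i$ is published. The pairs $(n_i,y_i)$ are exchangeable. Let $F_d(n)$ be the fraction published among the groups $i>k$ of size $n$, or $0$ if there are none. Given the empirical distribution of all $d$ pairs, the first $k$ pairs are a sample without replacement. This sample is within total variation $k^2/d$ of an independent sample (the argument of \cite{df}). The empirical distribution of the sizes tends to the uniform one. So, along a subsequence $d\to\infty$, the vector $(F_d,(n_i,y_i)_{i\le k})$ converges in law to a limit of the following form:
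\begin{itemize}
\item $F$ is a random element of $[0,1]^{\{0,\dots,N\}}$;
\item $n_1,\dots,n_k$ are independent, uniform, and independent of $F$;
\item given these, the $y_i$ are independent with $\Prob(y_i=1)=F(n_i)$.
\end{itemize}
Conditioning on any value of $(n_1,\dots,n_k)$ preserves this convergence, and the limiting law of $F$ does not depend on that value. We have $F(0)=0$, and $\E F(n)\ge\beta$ for $T\le n\le N$. Set $F(n)=0$ for $n<0$ and define
\[
\bar F(c)=\frac1w\sum_{n=c}^{c+w-1}F(n),\qquad 1-w\le c\le T .
\]
Then
\begin{equation}\label{eq:Fbar}
\bar F(1-w)=0,\qquad\E\bar F(T)\ge\beta,\qquad|\bar F(c+1)-\bar F(c)|\le\frac1{\eta s}.
\end{equation}

Fix $c<T$ and draw $m_1,\dots,m_k$ independently and uniformly from $\{c,\dots,c+w-1\}$. Let $X$ give group $i\le k$ the size $\max(m_i,0)$, with the other sizes random as above. Let $X'$ add one user to all groups $i\le k$ with $m_i\ge0$. From the output, retain only $F_d$, the indicators $y_1,\dots,y_k$, and one number for each published group $i\le k$. That number is the component of the published row minus $m_if^1$ along $f^1$, in the inner product of $\|\cdot\|_\Sigma$. (If $\nu=0$, use a fresh standard normal.) Because the rows are Gaussian, these numbers are conditionally independent, with law $\N(0,1)$ under $X$ and $\N(\nu,1)$ under $X'$.

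For each fixed choice of the $m_i$ and the other sizes, this is the same post-processing applied to two equal or neighboring datasets. The privacy inequality therefore holds after averaging over those choices. It passes to the limit $d\to\infty$ for continuous tests with values in $[0,1]$, and hence holds for all events in the limit. Let $P_{p,a}$ be the law that gives $\emptyset$ with probability $1-p$ and a sample of $\N(a,1)$ otherwise. The retained variable $F$ has the same law under both hypotheses, so we obtain
\begin{equation}\label{eq:mixture}
\E\,H_\epsilon\Big(P_{\bar F(c+1),\nu}^{\otimes k}\,\Big\|\,P_{\bar F(c),0}^{\otimes k}\Big)\le\delta\qquad(1-w\le c<T).
\end{equation}

\paragraph{Step 2: Fast steps are rare.}
Write $p=\bar F(c)$ and $\Delta=\bar F(c+1)-p$. Call $c$ \emph{fast} if
\[
p\in[\eta,1-\eta]\qquad\text{and}\qquad s\Delta>(1+\eta)\sqrt{p(1-p)(1-\theta p)} .
\]
For a fast step, let $\ell$ be the log-likelihood ratio of $P_{p+\Delta,\nu}$ to $P_{p,0}$, sampled under the former. It equals $\ln(1+\Delta/p)+\nu G+\nu^2/2$ with probability $p+\Delta$, and $\ln(1-\Delta/(1-p))$ otherwise. Recall that $s\Delta\le1/\eta$, $s\nu=\sqrt\theta$ and $s\to\infty$. Hence, far enough along the sequence and uniformly over fast steps, $\E e^{|s\ell|}$ is bounded, $\E\ell\ge0$, and
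\[
\operatorname{Var}(s\ell)=\frac{(s\Delta)^2}{p(1-p)}+\theta p+o(1)\ge1+2\eta(1-\theta p)+o(1)\ge1+\eta^2 .
\]

We use the following moderate deviation estimate. Let $Y_1,\dots,Y_k$ be i.i.d., with a law that may depend on $k$, with $\E e^{|Y_1|}$ bounded and variance $V\ge1$. If $t\to\infty$ and $t=o(\sqrt k)$, then
\[
\ln\Prob\Big(\sum_i(Y_i-\E Y_i)\ge t\sqrt k\Big)\sim-\frac{t^2}{2V}.
\]
This follows from the G\"artner--Ellis theorem \cite[Section 2.3]{dz}, since the centered cumulant generating function is $Vu^2/2+O(|u|^3)$ uniformly near $u=0$.

Take $Y_i=s\ell_i$ for independent copies $\ell_i$ of $\ell$, and $t=(1+\eta^2/4)\epsilon/\mu$. By Lemma~\ref{lem:asymp}, $(\epsilon/\mu)^2/2\sim\ln(1/\delta)=o(k)$. Since $(1+\eta^2/4)^2<1+\eta^2$, there is a constant $\zeta>0$ such that, far enough along the sequence, every fast step has
\[
H_\epsilon\big(P_{p+\Delta,\nu}^{\otimes k}\|P_{p,0}^{\otimes k}\big)\ge(1-e^{-\eta^2\epsilon/4})\,\Prob\Big(\sum_i\ell_i\ge(1+\eta^2/4)\epsilon\Big)\ge\delta^{1-\zeta}.
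\]
By \eqref{eq:mixture}, each $c$ is fast with probability at most $\delta^\zeta$. There are $O(s)$ values of $c$, so by Markov's inequality the number of fast steps is $o(s)$ with probability $1-o(1)$.

\paragraph{Step 3: Summing the steps.}
Let $\Psi(p)$ be $I_\theta$ evaluated at the point of $[2\eta,1-2\eta]$ nearest to $p$. This function is nondecreasing and Lipschitz. By \eqref{eq:Fbar} all steps of $\bar F$ have size $O(1/s)$, so a step starting outside $[\eta,1-\eta]$ eventually leaves $\Psi$ unchanged. A fast step raises $\Psi$ by $O(1/s)$. Any other step raises it by at most $(1+\eta+o(1))/s$, by \eqref{eq:I}. There are at most $T+w\le(x+\eta)s+1$ steps. Thus, with probability $1-o(1)$,
\[
\Psi(\bar F(T))\le I_\theta(2\eta)+(1+\eta)(x+\eta)+o(1)<I_\theta(\beta')=\Psi(\beta'),
\]
using \eqref{eq:eta}. Hence $\E\bar F(T)\le\beta'+o(1)<\beta$, which contradicts \eqref{eq:Fbar}. \qed

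\subsection{Corollary~\ref{cor:main}}
Algorithm~\ref{algo} is count-based, has Gaussian rows, and is private by Theorem~\ref{th:privacy}. Theorem~\ref{th:upper} and Lemma~\ref{lem:asymp} give $T(\beta)\le(1+o(1))sI_\theta(\beta)$, and Theorem~\ref{th:lower} gives the matching lower bound. At $\theta=1$, the quantiles of the nondecreasing function $x\mapsto p(\lfloor xs\rfloor)$ therefore converge to those of the continuous, strictly increasing distribution function $\tanh^2(x/2)$ on $[0,\infty)$. This implies uniform convergence. \qed

\end{document}
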